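\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ex}{\mathcal{E}}

\title{A Product Symmetrization Approach to the\\
One-Versus-One Bound for Label Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textit{label ranking}, ordinary classification data are used to sort $K$
labels by their posterior probabilities. Cl\'emen\c{c}on and Vogel showed that,
under a Mammen-Tsybakov noise condition with exponent $\alpha$, the
One-Versus-One (OVO) method run on a VC class outputs a wrong ranking with
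probability of order at most $(\log n/n)^{\alpha/(2-\alpha)}$, plus a bias
term. Their proof rests on Talagrand's inequality and local Rademacher
averages. We give a short, self-contained proof of the same theorem. It
considers a single product, whose factors $1+u(Z_i)-u(Z_i')$ compare the sample
with an independent copy. The mean of this product can be computed exactly,
both over exchanges of the two samples and over the copy. The
arithmetic-geometric mean inequality and Markov's inequality then suffice, and
no concentration inequality, Rademacher average or localization is needed. The
bound is obtained with explicit constants, for all sample sizes at once.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Consider a random pair $(X,Y)$ with unknown law $P$ on
$\R^q\times\{1,\ldots,K\}$, where $K\geq 3$. Write $\mu$ for the law of $X$ and
$\eta_k(x)=\PP\{Y=k\mid X=x\}$ for the posterior probabilities. As in
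\citet{CV20}, the values $\eta_1(X),\ldots,\eta_K(X)$ are supposed to be almost
surely distinct, so that
\begin{equation}\label{eq:opt}
\sigma^*_x(k)=1+\sum_{l\neq k}\I\{\eta_l(x)>\eta_k(x)\},\qquad 1\leq k\leq K,
\end{equation}
defines a permutation for $\mu$-almost every $x$. A multiclass classifier looks
only for the label of rank one. \textit{Label ranking} asks for the whole of
$\sigma^*_x$ from the same data, namely the first $n$ terms
$\mathcal{D}_n=(Z_1,\ldots,Z_n)$ of a sequence of independent copies
$Z_i=(X_i,Y_i)$ of $(X,Y)$.

The main result of \citet{CV20}, their Theorem 10, bounds the probability that
the One-Versus-One (OVO) method misses $\sigma^*_X$. Their approach was later
carried over to incomplete rankings by \citet{FKP21}. The passage from pairs of
labels to permutations is a union bound. The difficulty lies in proving a fast
rate for empirical risk minimization (ERM) on each pair, over a VC class that
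may not contain the Bayes rule. The aim of this article is to make that step
elementary. We show that Chernoff's bound for a finite class extends to VC
classes, with the growth function in place of the cardinality, by an argument
of a few lines. The theorem then follows as it would for a finite class.

Section~\ref{sec:prel} describes the OVO rule and the known ways of obtaining
fast rates. Section~\ref{sec:main} states the key lemma and the theorem, and
Section~\ref{sec:concl} concludes. The Appendix contains the proofs, including
those of the two classical facts on VC classes and noise conditions that we
use.

\section{PRELIMINARIES}\label{sec:prel}

We first set up the OVO rule, then review the arguments against which ours
should be compared. Throughout, $Pf=\int f\,dP$, and every data-dependent
function is assumed to be jointly measurable in the data and its argument.

\subsection{From Pairwise Duels to a Ranking}\label{subsec:ovo}

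Let $\G$ be a nonempty class of measurable maps $g:\R^q\to\{-1,+1\}$. For
$k<l$, put $y_{k,l}=\I\{y=k\}-\I\{y=l\}$, so that $+1$ is a vote for
$k$.\footnote{This is the sign convention in the supplementary material of
\citet{CV20}. Their main text uses the opposite one, which must be reversed for
the score to count lost duels, as intended.} The risk of $g$ in the duel
between $k$ and $l$ is
\[
L_{k,l}(g)=\PP\{g(X)\neq Y_{k,l}\mid Y\in\{k,l\}\}.
\]
Its minimum $L^*_{k,l}$ over all classifiers is reached at
$g^*_{k,l}=2\I\{\eta_k>\eta_l\}-1$. We also set
$\eta_{k,l}=\eta_k/(\eta_k+\eta_l)$.

The OVO method picks any $\widehat g_{k,l}\in\G$ that makes the fewest errors
on the points of $\mathcal{D}_n$ labelled $k$ or $l$. With
$\widehat g_{l,k}=-\widehat g_{k,l}$, it computes the scores
\begin{equation}\label{eq:score}
\widehat s(x)(k)=1+\sum_{l\neq k}\I\{\widehat g_{k,l}(x)=-1\}
\end{equation}
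and returns a permutation $\widehat\sigma_x$ that sorts the labels by
increasing score, ties being settled arbitrarily. When every duel is decided as
by $g^*_{k,l}$, formulas \eqref{eq:opt} and \eqref{eq:score} agree. Hence, for
$X$ independent of the data,
\begin{equation}\label{eq:union}
\PP\{\widehat\sigma_X\neq\sigma^*_X\mid\mathcal{D}_n\}
\leq\sum_{k<l}\mu\{\widehat g_{k,l}\neq g^*_{k,l}\}.
\end{equation}
This reduction is that of \citet{CV20}, and we keep it unchanged.

\subsection{Fast Rates for Binary Classification}\label{subsec:earlier}

To control each term of \eqref{eq:union}, \citet{CV20} invoke Theorem 5.8 of
\citet{BBL05}, which applies Talagrand's inequality to a reweighted class. They
then bound local Rademacher averages following \citet{BBM05} and solve a
fixed-point inequality. The analysis of \citet{MN06} is of the same kind.

Lighter arguments exist. \citet{ZH16} use shifted symmetrization and offset
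Rademacher processes, for bounded noise and a class containing the Bayes rule.
The most elementary general route we know of applies the relative deviation
inequalities of Vapnik and Chervonenkis to the positive and negative parts of a
difference of losses, as in \citet{DHM07}. Proofs of inequalities of this type
have been streamlined by \citet{Cat04} and \citet{Por26}; see also
\citet[Lemma 21]{LHJ26} for a ghost-sample proof of a uniform Bernstein
inequality. Written out in full, the relative deviation route needs a
symmetrization inequality that respects the normalization and a sub-Gaussian
bound for the symmetrized sum, for deviations in both directions. One must then
eliminate the empirical variance and solve for the excess risk.

For a \textit{finite} class, none of this is necessary. If $u$ is a nonnegative
function with $Pu\leq1-\theta$, Markov's inequality gives Chernoff's bound
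\begin{equation}\label{eq:chernoff}
\PP\Big\{\prod_{i=1}^n u(Z_i)\geq1\Big\}\leq(1-\theta)^n .
\end{equation}
One takes for $u$ an exponential of a difference of losses and sums over the
class. This is the method of \citet{MW14} and \citet{vEGMRW15}; the latter pass
to VC-type classes through an additional localization argument. We follow the
finite-class method and replace only the sum over the class.

\section{LABEL RANKING BY PRODUCT SYMMETRIZATION}\label{sec:main}

We now state the uniform version of \eqref{eq:chernoff}, followed by the
guarantee it yields for the OVO rule.

\subsection{Chernoff's Bound for an Infinite Class}

\begin{lemma}\label{lem:prod}
Let $\mathcal{U}$ be a class of measurable functions with values in
$[1/2,3/2]$, having at most $N$ distinct restrictions to any $2n$ points. Let
$\widehat u\in\mathcal{U}$ be selected on the basis of $\mathcal{D}_n$. Then,
for every $\theta>0$,
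\[
\PP\Big\{\prod_{i=1}^n\widehat u(Z_i)\geq1\ \text{ and }\
P\widehat u\leq1-\theta\Big\}\leq N(1+\theta)^{-n}.
\]
\end{lemma}

The proof, given in the Appendix, symmetrizes a product instead of a sum. Each
factor is affine in $u$, so both expectations that arise are computed exactly
and no empirical variance appears. This is what removes the steps listed in
subsection~\ref{subsec:earlier}.

\begin{remark}{\sc (On the ingredients)}
The ghost sample goes back to \citet{VC71}. Summing an exponential moment over
the restrictions to a double sample, and then integrating out the ghost half,
is done by \citet{Cat04}, whose argument is the closest to ours in structure.
Products of factors $1+u(Z_i)-u(Z_i')$ are the wealth processes used for
two-sample testing by \citet{SR24}, and their integrated form is the one used
for estimating a mean by \citet{WSR24}. What we contribute is their combination
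in Lemma~\ref{lem:prod}, which we have not seen elsewhere, and its use for ERM.
\end{remark}

\subsection{Statistical Guarantees for the OVO Rule}

The hypotheses are those of \citet{CV20}.

\begin{assumption}\label{hyp:noise}
For some $\alpha\in[0,1]$ and $B>0$, the inequality
$\PP\{|2\eta_{k,l}(X)-1|<t\}\leq Bt^{\alpha/(1-\alpha)}$ holds whenever $k<l$
and $t\geq0$.
\end{assumption}

\begin{assumption}\label{hyp:vc}
The VC dimension $V$ of $\G$ is finite.
\end{assumption}

\begin{assumption}\label{hyp:min}
For some $\varepsilon>0$, we have $\eta_k+\eta_l>\varepsilon$ everywhere,
whenever $k\neq l$.
\end{assumption}

We also use their constants, with the convention $0^0=1$:
\[
\beta=\frac{B^{1-\alpha}}{(1-\alpha)^{1-\alpha}\alpha^\alpha},
\qquad h=\frac{\varepsilon^{3-2\alpha}}{\beta}.
\]
As in their paper, Assumption~\ref{hyp:noise} with $\alpha=1$ stands for
Massart's condition, that $|\eta_{k,l}(X)-1/2|\geq H$ almost surely for some
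$H>0$. In that case we put $\beta=1/(2H)$. Reading $t^{\alpha/(1-\alpha)}$
literally as $0$ for $t<1$ corresponds to $H=1/2$ and $\beta=1$, in agreement
with the formula above.

\begin{theorem}[\citealp{CV20}, Theorem 10]\label{thm:main}
Under Assumptions \ref{hyp:noise}--\ref{hyp:min}, let $\delta\in(0,1)$. With
probability at least $1-\delta$, for all $n\geq1$ simultaneously,
\[
\PP\{\widehat\sigma_X\neq\sigma^*_X\mid\mathcal{D}_n\}\leq
\frac{\beta}{\varepsilon}\left\{\binom K2\,
r_n^\alpha\left(\frac{\delta}{\binom K2}\right)
+\sum_{k<l}2\Big(\inf_{g\in\G}L_{k,l}(g)-L^*_{k,l}\Big)^\alpha\right\},
\]
where $X\sim\mu$ is independent of the data and
\[
r_n(\delta)=2\left(\frac1{nh}\right)^{\frac1{2-\alpha}}
\left[(64V\log n)^{\frac1{2-\alpha}}
+\big(32\log(2/\delta)\big)^{\frac1{2-\alpha}}\right].
\]
\end{theorem}

The original statement has $64C^2V\log n$ in $r_n$, for an unspecified constant
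$C$, and requires $n\geq n_0(\delta,\alpha,\varepsilon,B,V)$.
Theorem~\ref{thm:main} is that statement with $C=1$ and $n_0=1$. Its proof is
in the Appendix.

\begin{remark}{\sc (On the role of $\varepsilon$)}
The proof uses $h$ only through the inequality $h\leq1/\beta$, so one may take
$h=1/\beta$. The prefactor $\beta/\varepsilon$ may also be lowered to
$\beta/\varepsilon^\alpha$. Indeed, \eqref{eq:noise} below, applied to
$\phi=\I\{g\neq g^*\}$, gives
$\mu\{g\neq g^*\}\leq\beta(\Ex(g)/\varepsilon)^\alpha$, which can replace
\eqref{eq:margin} in the last display of the proof.
\end{remark}

\section{CONCLUSION}\label{sec:concl}

The OVO guarantee for label ranking, including its bias term and the whole
range of noise exponents, can be proved without the theory of empirical
processes. Two exact averages of one product extend Chernoff's bound from
finite classes to VC classes. What remains is to bound the mean of a function
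that takes three values.

\section*{APPENDIX - TECHNICAL DETAILS}

\subsection*{Proof of Lemma \ref{lem:prod}}

Let $Z_1',\ldots,Z_n'$ be an independent copy of the sample and, for
$u\in\mathcal{U}$, put
\[
W(u)=\prod_{i=1}^n\big(1+u(Z_i)-u(Z_i')\big)\geq0 .
\]
Fix the $2n$ points and average over the $2^n$ ways of exchanging $Z_i$ with
$Z_i'$. For a fixed $u$, the average of $W(u)$ is exactly $1$, because the two
possible values of each factor add up to $2$. The selection $\widehat u$ varies
with the exchange, but $W(\widehat u)$ never exceeds the sum of $W(u)$ over the
at most $N$ restrictions of $\mathcal{U}$ to these points. Its average is
therefore at most $N$. Since exchanges preserve the joint law,
$\E W(\widehat u)\leq N$.

Integrating out the copy, we find that the nonnegative variable
\[
M=\E[W(\widehat u)\mid\mathcal{D}_n]
=\prod_{i=1}^n\big(\widehat u(Z_i)+1-P\widehat u\big)
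\]
has mean at most $N$. The weighted arithmetic-geometric mean inequality gives
$v+\theta\geq(1+\theta)v^{1/(1+\theta)}$ for $v\geq0$. Hence, on the event in
the statement,
\[
M\geq\prod_{i=1}^n\big(\widehat u(Z_i)+\theta\big)
\geq(1+\theta)^n\Big(\prod_{i=1}^n\widehat u(Z_i)\Big)^{1/(1+\theta)}
\geq(1+\theta)^n .
\]
Markov's inequality completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

Fix $k<l$ and write $\widehat g=\widehat g_{k,l}$, $g^*=g^*_{k,l}$ and
$\gamma=|2\eta_{k,l}-1|$. Define the cost
\[
c_g(x,y)=\I\{y\in\{k,l\},\ g(x)\neq y_{k,l}\},
\]
so that $\widehat g$ minimizes $\sum_{i=1}^nc_g(Z_i)$ over $\G$. The excess
cost $\Ex(g)=Pc_g-Pc_{g^*}$ lies in $[0,1]$ and satisfies
\begin{equation}\label{eq:excess}
\Ex(g)=\int_{\{g\neq g^*\}}(\eta_k+\eta_l)\,\gamma\,d\mu
=\PP\{Y\in\{k,l\}\}\,\big(L_{k,l}(g)-L^*_{k,l}\big).
\end{equation}

The noise condition enters through a classical consequence
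\citep{Tsy04,BBL04}: for every measurable $\phi:\R^q\to[0,1]$,
\begin{equation}\label{eq:noise}
\int\phi\,d\mu\leq\beta m^\alpha,\qquad\text{where }m=\int\gamma\phi\,d\mu .
\end{equation}
For $0<\alpha<1$, integrate $\phi\leq\I\{\gamma<\tau\}+\gamma\phi/\tau$ to get
the bound $B\tau^{\alpha/(1-\alpha)}+m/\tau$, and take
$\tau=((1-\alpha)m/(\alpha B))^{1-\alpha}$, or let $\tau\downarrow0$ if $m=0$.
For $\alpha=1$, use $\gamma\geq2H$. For $\alpha=0$,
Assumption~\ref{hyp:noise} with $t=2$ gives $\beta=B\geq1$.

Taking $\phi=1$ in \eqref{eq:noise} shows that $\beta\geq1$ in all cases.
Taking $\phi=(\eta_k+\eta_l)\I\{g\neq g^*\}$, whose integral is
$P|c_g-c_{g^*}|$, and using Assumption~\ref{hyp:min}, we get
\begin{equation}\label{eq:margin}
\varepsilon\,\mu\{g\neq g^*\}\leq P|c_g-c_{g^*}|\leq\beta\,\Ex(g)^\alpha .
\end{equation}

\begin{lemma}\label{lem:erm}
For every $n\geq1$ and $r>0$,
\[
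\PP\Big\{\Ex(\widehat g)>2\inf_{g\in\G}\Ex(g)+r\Big\}
\leq(2n+1)^V\exp\Big(-\frac{nr^{2-\alpha}}{9\beta}\Big).
\]
\end{lemma}

\begin{proof}
We may assume $r\leq1$, as the event is empty otherwise. Fix $g_0\in\G$ and set
\[
t=\frac{r^{1-\alpha}}{4\beta}\leq\frac14,\qquad
f_g=c_g-c_{g_0},\qquad u_g=(1+t)^{-f_g}\qquad(g\in\G).
\]
The functions $u_g$ take values in $[1/2,3/2]$. Since $u_g(x,y)$ depends on $g$
only through $g(x)$, they have at most $(2n+1)^V$ restrictions to any $2n$
points, by Sauer's bound (proved below). Since $\widehat g$ makes no more
training errors than $g_0$, we have $\prod_iu_{\widehat g}(Z_i)\geq1$.

Consider any $g\in\G$ with $\Ex(g)>2\Ex(g_0)+r$. Then
$Pf_g=\Ex(g)-\Ex(g_0)\geq(\Ex(g)+r)/2$. Moreover $\Ex(g)$ exceeds both
$\Ex(g_0)$ and $r$, so \eqref{eq:margin} and the triangle inequality give
\[
P|f_g|\leq2\beta\,\Ex(g)^\alpha\leq2\beta r^{\alpha-1}\Ex(g)=\frac{\Ex(g)}{2t}.
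\]
Checking the three values $f_g\in\{-1,0,1\}$ shows that
$u_g\leq1-tf_g+t^2|f_g|$. Therefore
\[
Pu_g\leq1-\frac t2\big(\Ex(g)+r\big)+\frac t2\,\Ex(g)=1-\theta,
\qquad\text{where }\theta=\frac{tr}2=\frac{r^{2-\alpha}}{8\beta}\leq\frac18 .
\]
Applying Lemma~\ref{lem:prod} to $\widehat u=u_{\widehat g}$, and using
$\log(1+\theta)\geq\theta/(1+\theta)\geq8\theta/9$, we obtain
\[
\PP\{\Ex(\widehat g)>2\Ex(g_0)+r\}\leq(2n+1)^V(1+\theta)^{-n}
\leq(2n+1)^V\exp\Big(-\frac{nr^{2-\alpha}}{9\beta}\Big).
\]
Finally, let $\Ex(g_0)$ decrease to $\inf_{\G}\Ex$ along a sequence. The events
on the left increase to the event in the statement.
\end{proof}

Now put $\delta'=\delta/\binom K2$ and take $r=r_n(\delta')$. Since
$h\leq1/\beta\leq1$ and $x\mapsto x^{2-\alpha}$ is superadditive,
\[
\frac{nr^{2-\alpha}}{9\beta}\geq\frac{64V\log n+32\log(2/\delta')}{9}
\geq5V\log n+\log(1/\delta').
\]
The event in Lemma~\ref{lem:erm} is empty if $n=1$, because then $r>1$, and
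also if $V=0$, because then $\G$ has a single element. Otherwise
$2n+1\leq n^3$, and the event has probability at most
$\delta'n^{-2V}\leq\delta'/n^2$. The sum of these bounds over all $n\geq2$ and
all $\binom K2$ pairs is less than $\delta$. Hence, with probability at least
$1-\delta$, for all $n\geq1$ and all $k<l$,
\[
\mu\{\widehat g_{k,l}\neq g^*_{k,l}\}
\leq\frac\beta\varepsilon\Big(r_n(\delta')+2\inf_{g\in\G}\Ex(g)\Big)^\alpha
\leq\frac\beta\varepsilon\Big\{r_n^\alpha(\delta')
+2\Big(\inf_{g\in\G}L_{k,l}(g)-L^*_{k,l}\Big)^\alpha\Big\}.
\]
The first inequality uses \eqref{eq:margin}. The second uses \eqref{eq:excess}
and the subadditivity of $x\mapsto x^\alpha$. Substituting into
\eqref{eq:union} proves the theorem. \qed

\subsection*{Proof of Sauer's Bound}

For completeness, we recall the usual induction for the following form of the
lemma of \citet{Sau72}: a set $F\subset\{-1,+1\}^m$ of VC dimension at most $V$
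has at most $(m+1)^V$ elements. This is clear if $m=0$ or $V=0$. Otherwise,
delete the last coordinate. Let $F_1$ be the image of $F$, and let
$F_2\subset F_1$ consist of the vectors with two preimages. Then $F_1$ has
dimension at most $V$. The dimension of $F_2$ is at most $V-1$, because adding
the last coordinate to a set shattered by $F_2$ gives a set shattered by $F$.
By induction on $m$, $|F|=|F_1|+|F_2|\leq m^V+m^{V-1}\leq(m+1)^V$. \qed

\end{document}
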